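# Path following with compressed subproblems for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang showed that primal–dual path following solves a semidefinite program of order $n$ with $m$ constraints in $O(\sqrt n\log(1/\epsilon))$ iterations, each of which uses all $mn^2$ data. From the same starting point, and for $n^{1/4}\le m\le n$, we give a randomized algorithm with $O(\log(1/\epsilon))$ main iterations. Each takes $m^{11/12}n^{13/6}+m^{5/2}n$ real operations, up to an arbitrarily small power of $n$. This count uses fast matrix multiplication and charges a spectral decomposition as a matrix product. For dense data and $m=n^a$ with $2/7<a<5/6$, it is polynomially smaller than the best known bounds. The algorithm returns feasible primal and dual solutions.

*Key words:* Semidefinite programming; Path following; Random compression; Complexity.

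## 1. Introduction

Semidefinite programming (SDP) is a standard tool in control theory and combinatorial optimization; see the survey [20]. Its polynomial interior point theory goes back to Nesterov and Nemirovskii [12]. Nesterov and Todd [13] and Sturm and Zhang [18] developed symmetric primal–dual algorithms. The main theorems of [18] state that three such algorithms, started near the central path, reach duality gap $\epsilon$ in $O(\sqrt n\log(X^{(0)}\bullet Z^{(0)}/\epsilon))$ iterations.

Later work has reduced the total cost. We quote its bounds for dense data, omitting logarithms and arbitrarily small powers of $n$. Jiang, Kathuria, Lee, Padmanabhan and Song [7] obtained $\sqrt n(mn^2+m^\omega+n^\omega)$, where $\omega$ is the matrix multiplication exponent. Huang et al. [6] improved this for $m$ near $n^2$. Recently, Song and R. Zhang obtained $m^{3/2}n^2+n^\omega$ for $m\le n$ [16], and $mn^{9/4}$ for $\sqrt n\le m\le n$ [17]. To our knowledge these are the best bounds for $m\le n$. Like [17], we use the estimates
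$$\omega(1,1,1)\le 9/4,\qquad \omega(1,1,1/2)=2,\qquad \omega(2,1,1)\le 25/8 \tag{1}$$
from [14, 19]; see also [17, Section 1.1]. Here $\omega(a_1,a_2,a_3)$ is the exponent of an $n^{a_1}\times n^{a_2}$ by $n^{a_2}\times n^{a_3}$ product.

In this paper we remove the factor $\sqrt n$ from the iteration bound of [18] when $n^{1/4}\le m\le n$. Our algorithm is randomized, and its main iteration is no longer one Newton step. The meaningful comparison is therefore the total cost, which is
$$m^{11/12}n^{13/6}+m^{5/2}n .$$
For $m\le n^{14/19}$ this is $n^{1/6}m^{-1/12}$ times the size of the data, whereas [18] reads the data about $\sqrt n$ times. For $m=n^a$ it improves on [16, 17] whenever $2/7<a<5/6$. Some resulting exponents of $n$, rounded up, are as follows.

| $a$ | $2/5$ | $1/2$ | $2/3$ | $3/4$ |
|---|---|---|---|---|
| [7] | 2.9 | 3 | 3.167 | 3.25 |
| [16, 17] | 2.6 | 2.75 | 2.917 | 3 |
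| Theorem 5.3 | 2.534 | 2.625 | 2.778 | 2.875 |

For $1/2<a<3/4$ our bound is polynomially below $mn^{17/8}$. Multiplying all constraint matrices by one scaling matrix in that time would improve the third estimate in (1). We therefore never form the transformed data. Instead, we compress the data to a random subspace of dimension $n/q$ and use this same subspace in about $q$ rounds. Each round adds a few directions that protect feasibility, and treats the resulting smaller problem recursively.

Several ingredients are borrowed. The outer scheme is Renegar's method of centers [15], and our measure of centrality is projective, as in Karmarkar [9]. Solving sampled relaxations and reweighting is due to Clarkson [4]; Assadi [2] gives a version with few rounds. We use matrix multiplicative weights [1], and split the weights as in Meyer et al. [10]. Two-sided random compression was applied to SDP at low accuracy in [3] and to testing semidefiniteness in [11]. Its resemblance to ridge regularization is known [5]. For linear programming, Jiang, Kyng and Zöcklein [8] also obtain a fast algorithm from long steps with nonlinear recentering. Our contribution is the proof that one compression can serve all the rounds of a long step, for centrality as well as feasibility.

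Section 2 reduces path following to a centering problem. Section 3 describes its compression, and Section 4 contains the estimates. The algorithms and their complexity are given in Section 5, followed by some remarks in Section 6.

**Notation and terminology.** The symmetric, positive semidefinite and positive definite matrices are denoted by $\mathcal S$, $\mathcal S_+$ and $\mathcal S_{++}$. We write $X\bullet Y=\operatorname{tr}X^{\rm T}Y$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Block diagonal sums are written $\oplus$. The symbol $\tilde O$ hides factors $n^{o(1)}$.

Arithmetic is exact. Scalar square roots, exponentials and Gaussian samples have unit cost. As in [7], a spectral decomposition of order $n$ is charged $\tilde O(n^\omega)$ operations.

## 2. Semidefinite programming and approximate centers

We consider the pair
$$(P)\quad \min\{C\bullet X\mid A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$
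$$(D)\quad \max\{b^{\rm T}y\mid Z=C-\textstyle\sum_i y_iA_i\succeq0\},$$
with linearly independent $A_i\in\mathcal S$ and optimal value $p^*$. As in [18], we are given a strictly feasible triple $(X^{(0)},y^{(0)},Z^{(0)})$ with
$$\|I-\mu^{-1}(Z^{(0)})^{1/2}X^{(0)}(Z^{(0)})^{1/2}\|_F\le\tfrac12,\qquad \mu=X^{(0)}\bullet Z^{(0)}/n. \tag{2}$$

**Definition 2.1.** A *centering problem* of order $n$ consists of an $(m+1)$-dimensional space $\mathcal L$ of symmetric $n\times n$ matrices and a linear function $\ell$ that is positive on $(\mathcal L\cap\mathcal S_+)\setminus\{0\}$. Put $\mathcal B=\{S\in\mathcal L\cap\mathcal S_+\mid \ell(S)=1\}$. For $Z\in\mathcal L\cap\mathcal S_{++}$ let
$$\tau(Z):=\ell(Z)\max_{S\in\mathcal B}Z^{-1}\bullet S .$$
We call $Z$ a *$\sigma$-center* if $\tau(Z)\le(1+\sigma)n$.

A matrix $X$ *represents* a linear function $f$ if $X\bullet S=f(S)$ on $\mathcal L$. A *certificate* is a matrix $X$ that represents $\ell$ and satisfies $X\succeq \ell(Z)Z^{-1}/(4n)$ for some $Z\in\mathcal L\cap\mathcal S_{++}$.

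These notions are preserved by transformations $S\mapsto L^{\rm T}SL$ and by rescaling $\ell$. If $I\in\mathcal L$, positivity gives
$$|\ell(S)|\le\ell(I)\|S\|\quad\text{for }S\in\mathcal L. \tag{3}$$

For a level $\gamma$, let $\mathcal L_\gamma$ consist of the matrices
$$Z_\gamma(y_0,y):=\big(y_0C-\textstyle\sum_iy_iA_i\big)\oplus(b^{\rm T}y-\gamma y_0)I_n\oplus y_0 ,$$
with $\ell=y_0$. The exact centers of these problems correspond to points of the dual central path. We call $(y,\gamma)$ *centered* if $(\mathcal L_\gamma,\ell)$ is a centering problem and $Z_\gamma(1,y)$ is a 1-center.

**Lemma 2.1.** *Let $n\ge2$.*

1. *Under (2), the pair $(y^{(0)},\gamma)$ with $\gamma=b^{\rm T}y^{(0)}-n\mu$ is centered, and $p^*-\gamma\le2n\mu$.*
2. *If $(y,\gamma)$ is centered, then $p^*-\gamma\le5(b^{\rm T}y-\gamma)$. At the level $\gamma^+=(\gamma+b^{\rm T}y)/2$ we have $\tau(Z_{\gamma^+}(1,y))\le4(2n+1)$.*
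3. *A certificate for $\mathcal L_\gamma$ yields a feasible solution $X$ of $(P)$ with $C\bullet X-\gamma\le10(p^*-\gamma)$.*

**Proof:**
If $Z_\gamma(0,y)\succeq0$, its first block has inner product $-b^{\rm T}y\le0$ with $X^{(0)}$. Hence $y=0$, and $\ell$ is positive as required. For feasible $(y',Z')$ with $b^{\rm T}y'\ge\gamma$ we have
$$X^{(0)}\bullet Z'+(b^{\rm T}y'-\gamma)=2n\mu .$$
Since $(Z^{(0)})^{-1}\preceq2X^{(0)}/\mu$, this gives $\tau\le4n+1$ and proves part 1.

For part 2, inserting an optimal solution in the definition of $\tau$ gives $n(p^*-\gamma)/(b^{\rm T}y-\gamma)\le5n$. Raising the level to $\gamma^+$ shrinks the level set and at most doubles the contribution of the second block.

For part 3, let $X_1$ be the first diagonal block of the certificate and $x_0$ the trace of the second. Then $x_0\ge1/(10(p^*-\gamma))$. Comparing coefficients of $y_i$ and $y_0$ gives $A_i\bullet X_1=x_0b_i$ and $C\bullet X_1-\gamma x_0\le1$. Take $X=X_1/x_0$. □

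Problems of small order will be handled by the short step method for $s\,c^{\rm T}y-\log\det Z(y)$, where $Z(y)$ is affine and injective [12]. Started with a sufficiently small constant Newton decrement, this method maintains such a decrement. Each step multiplies $s$ by $1+\Theta(n^{-1/2})$ and has local norm at most one. In the implementation of [7], $\sqrt n$ consecutive steps cost $\tilde O(\sqrt n(mn^2+m^\omega+n^\omega))$.

**Lemma 2.2.** *Fix $\sigma\in(0,1]$, and let $m\le n\le 3m^4$ be large. Given $Z$ with $\tau(Z)\le n^{O(1)}$, a $\sigma$-center and a certificate can be computed in $\tilde O(mn^{5/2})$ operations.*

**Proof:**
Transform so that the given matrix is $I$ and $\ell(I)=1$. Apply the method to $s\ell(Z)-\log\det Z$ on $\{Z\in\mathcal L\mid\operatorname{tr}Z=n\}$. By (3), the decrement at $I$ is at most $s$, so we can start with a constant $s$.

Stop when $s\ell(Z)$ first exceeds $(1+\sigma/2)n$. Since $\ell(Z)\ge n/\tau(I)$, this takes $O(\sqrt n\log n)$ steps. Then reduce the decrement to $1/n$ by $O(\log\log n)$ exact Newton steps. The dual local norm of $s\ell$ is at most $\sqrt n+1$ throughout, so at the end $s\ell(Z)=(1+\sigma/2)n+O(\sqrt n)$.

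For the Newton direction $\Delta$ and some multiplier $\rho$, the matrix
$$X=Z^{-1}-Z^{-1}\Delta Z^{-1}+\rho I$$
represents $s\ell$. Evaluating at $Z$ shows that $\rho\ge0$. Thus $X/s\succeq(1-1/n)Z^{-1}/s\succeq\ell(Z)Z^{-1}/((1+\sigma)n)$, which proves both assertions. □

## 3. The compressed problem

Fix $\zeta\in(0,1/5]$ and $\sigma\in(0,1]$. In Sections 3 and 4, $n$ is the order of a centering problem with $I\in\mathcal L$ and $m^{1+\zeta}<n\le3m^4$. We assume that $m$ is large in terms of $\zeta$ and $\sigma$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Let $k$ be the smallest even integer such that
$$q:=n/k\le\min\{n^{1/6}m^{-1/12},\ \sqrt{n/m}\,/\log^2n\}. \tag{4}$$
Then $q\ge m^{\zeta/3}$ and $mq\log^4n\le k$. With a sufficiently small absolute constant $c>0$, put
$$\delta=c\sigma,\qquad\beta=\delta^2,\qquad Q=q/\beta^3,\qquad j=n/Q=\beta^3k,$$
$$T=\lceil Q\log^2n\rceil,\qquad r=\lceil\sqrt{mQ}\log^2n\rceil .$$
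In particular $n=\beta^3Qk$ and $r=O(\beta^{-3/2}\sqrt k)$.

Let $G\in\Re^{n\times k}$ have independent $N(0,1/k)$ entries, and write $\tilde S=G^{\rm T}SG$. For $i\ge1$ define
$$\|S\|_{(i)}:=\max\{B\bullet S\mid B\in\mathcal S,\ \|B\|\le1,\ \|B\|_F^2\le i\}.$$
Thus $\|S\|_{(i)}\ge\|S\|_{(1)}=\|S\|_F$. We call $S\in\mathcal L$ *regular* if
$$\operatorname{tr}S\le n\quad\text{and}\quad\|S\|_{(j)}\le11c_1n,$$
where $c_1$ is the absolute constant of Lemma 4.2(i) below. Three scalar functions will be applied to matrices:
$$\psi(s)=\frac{8Qs}{s+8Q},\qquad\phi(s)=\frac{s}{s+32Q},\qquad\Pi(s)=\frac{s^2}{s^2+\beta^2Q^2}.$$

We generate $S_0,\dots,S_{T-1}\in\mathcal L$ in successive rounds. At the start of round $t$, let
$$E_t=\exp\Big(-\sum_{s<t}\phi(S_s)\Big),\qquad Y_t=E_t/\operatorname{tr}E_t .$$
Obtain $Y_t^\circ$ from $Y_t$ by truncating its eigenvalues from above at $1/r$. Then $Y_t-Y_t^\circ$ is positive semidefinite of rank at most $r$. Draw a fresh standard Gaussian matrix $\Gamma_t\in\Re^{n\times r}$, and form $U_t\in\Re^{n\times2r}$ with
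$$N_t:=U_tU_t^{\rm T}=(Y_t-Y_t^\circ)+\tfrac1r(Y_t^\circ)^{1/2}\Gamma_t\Gamma_t^{\rm T}(Y_t^\circ)^{1/2}. \tag{5}$$
We call $S_t$ *admissible* if it is regular and
$$\begin{pmatrix}\tilde S_t+QI&G^{\rm T}S_tU_t\\U_t^{\rm T}S_tG&U_t^{\rm T}S_tU_t+n^{-2}I\end{pmatrix}\succ0. \tag{6}$$
An admissible matrix may be indefinite, but we shall see that the average over the rounds is nearly positive semidefinite.

To make this average improve centrality as well, put
$$M_t=I+\frac1T\sum_{s<t}S_s,\qquad W_t=M_t^{-1},\qquad F_t=[\,G,\ n^{-1}U_t\,].$$
Writing $\ell$ for $\ell(S)$, define the linear map
$$\begin{aligned}\mathcal M_t(S):={}&\big(F_t^{\rm T}SF_t+\ell\,(QI_k\oplus n^{-4}I_{2r})\big)\ \oplus\ \delta(3n\ell-W_t\bullet S)\\&\oplus\ \tfrac1n\operatorname{diag}\big(n\ell+W_t\bullet S,\ n\ell+\operatorname{tr}\tilde S,\ 3n\ell-\operatorname{tr}\tilde S,\ n\ell-\operatorname{tr}S\big).\end{aligned}$$
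The *compressed problem* is the centering problem $(\mathcal M_t(\mathcal L),\operatorname{tr})$. Its order is $k+2r+5$.

## 4. Technical results

We use three standard Gaussian estimates [21].

- **(G1)** For symmetric $B$ and a standard Gaussian vector $g$, we have $|g^{\rm T}Bg-\operatorname{tr}B|=O(\|B\|_F\sqrt x+\|B\|x)$ with probability at least $1-2e^{-x}$.
- **(G2)** With probability at least $1-e^{-k}$, we have $\|G^{\rm T}BG-k^{-1}(\operatorname{tr}B)I\|=O(\|B\|_F/\sqrt k+\|B\|)$. This follows from (G1) and a net of the unit sphere.
- **(G3)** For $h\le p$, the singular values of a standard Gaussian $h\times p$ matrix are within $\sqrt h+x$ of $\sqrt p$, with probability at least $1-2e^{-x^2/2}$.

Sums of independent quadratic forms are covered by (G1) with a block diagonal $B$.

**Lemma 4.1.** *Let $S$ be regular. Its $\lfloor j\rfloor$ largest singular values sum to at most $\|S\|_{(j)}$, and the squares of the others sum to $O(nQ)$. Let $P$ be the spectral projector for the eigenvalues of modulus greater than $\beta Q$, and put $S_*=(I-P)S$. Then*
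$$\operatorname{rank}P=O(\beta k),\qquad\|S_*\|_F^2=O(\beta^3Q^2k),\qquad\operatorname{tr}S_*\le O(\beta^2Qk).$$

**Proof:**
The first assertion follows from the definition of the norm. Let $R$ be $S$ with those $\lfloor j\rfloor$ eigenvalues set to zero, so that $\|R\|=O(n/j)$. Testing with $R/\max\{\|R\|,\|R\|_F/\sqrt j\}$ gives
$$\|R\|_F^2=O(n^2/j)=O(nQ)=O(\beta^3Q^2k).$$
Now $\operatorname{rank}P\le j+\|R\|_F^2/(\beta Q)^2$ and $\|S_*\|_F^2\le j\beta^2Q^2+\|R\|_F^2$. Finally, $\operatorname{tr}S_*\le n+\|S\|_{(j)}+\|R\|_F^2/(\beta Q)$. □

**Lemma 4.2.** *Let $\mathcal Y$ be a fixed finite set of positive semidefinite matrices of trace at most $n$, with $\log|\mathcal Y|\le k/\sqrt{\log n}$. With probability $1-e^{-\Omega(\beta k)}$, we have $I\preceq G^{\rm T}G\preceq nI$, and the following hold for all $S\in\mathcal L$.*

*(i) $\|S\|_{(i)}\le c_1\|\tilde S-\lambda I\|_{(i)}$ for $i\in\{1,j\}$ and all real $\lambda$.*

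*(ii) If $\tilde S\succeq0$, then $\frac12\operatorname{tr}\tilde S\le\operatorname{tr}S\le2\operatorname{tr}\tilde S$.*

*If moreover $S$ is regular and $H:=\tilde S+QI\succ0$, then:*

*(iii) $S\succeq-4QI$, and every $N\succeq0$ within Frobenius distance $n^{-10}$ of $\mathcal Y$ satisfies*
$$N\bullet(S-SGH^{-1}G^{\rm T}S)\le N\bullet\psi(S)+1/n.$$

*(iv) For $w\ge(1-\beta)Q$ and all $S'\in\mathcal L\cap\mathcal S_+$ with $\operatorname{tr}S'\le n$,*
$$(I-wH^{-1})\bullet\tilde S'\le8\,\Pi(S)\bullet S'+O(\beta n).$$

**Proof:**
The bounds on $G^{\rm T}G$ follow from (G3). Choose Frobenius $n^{-10}$-nets within the unit spheres of $\mathcal L$ for the two norms in (i), the set of regular matrices, and the set of matrices $S'$. Each net has $n^{O(m)}$ points. Every estimate below fails with probability $e^{-\Omega(\beta k)}$ for fixed data. It therefore holds simultaneously over these nets and $\mathcal Y$.

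*(i)* Fix $S$ with $\|S\|_{(i)}=1$, and let $B$ attain this value. Split $G=[G_1,G_2]$ into equal halves. We have $\|B\|\le1$, $\|B\|_F^2\le k$ and $\|B^{\rm T}S\|_F\le\|S\|_F\le1$. Hence (G2) for $B^{\rm T}B$, and (G1) with $x$ a small multiple of $k$, give
$$\|BG_2\|=O(1),\quad\|BG_2\|_F^2\le i,\quad\|SG_2\|_F\le1,\quad BG_2\bullet SG_2\ge3/8 .$$
Repeat this argument for the transposes of $BG_2$ and $SG_2$, with $G_1$. Then $\hat B=G_1^{\rm T}BG_2$ satisfies
$$\|\hat B\|=O(1),\qquad\|\hat B\|_F^2\le i,\qquad\hat B\bullet G_1^{\rm T}SG_2\ge1/8 .$$
Test $\tilde S-\lambda I$ against the symmetric matrix with off-diagonal block $\hat B$ and zero diagonal blocks. This proves (i) on the net, and hence everywhere with a larger constant.

*(ii)* By (G1) and the net, $|\operatorname{tr}\tilde S-\operatorname{tr}S|\le\|S\|_F/(2c_1)$ on $\mathcal L$. If $\tilde S\succeq0$, part (i) bounds this by $\frac12\operatorname{tr}\tilde S$.

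*(iii)* Let $S^\circ$ be the regular net point nearest to $S$, with $P$ and $S_*$ as in Lemma 4.1. Fix vectors $u,z$ such that $S^\circ(u-z)$ is a multiple of $z$. Let $P'$ project onto the span of $z$ and the range of $P$. Its rank is at most $k/100$. By (G3), the least norm solution of $P'Gx=z$ has $\|x\|^2\le2\|z\|^2$.

Given $P'G$, the vector $\xi=Gx-z$ is centered Gaussian with covariance $\|x\|^2(I-P')/k$. By Lemma 4.1 and (G1),
$$\xi^{\rm T}S^\circ\xi=\xi^{\rm T}S_*\xi\le O(\beta Q)\|z\|^2\le Q\|z\|^2 .$$
Since $\xi\perp S^\circ(u-z)$, we obtain
$$(u-Gx)^{\rm T}S^\circ(u-Gx)+Q\|x\|^2\le(u-z)^{\rm T}S^\circ(u-z)+3Q\|z\|^2. \tag{7}$$

First take $u=0$, and let $z$ be a unit eigenvector for $\lambda_{\min}(S^\circ)$. Then $0<x^{\rm T}Hx\le\lambda_{\min}(S^\circ)+3Q+1$. Thus both $S$ and $S^\circ$ are $\succeq-4QI$.

Next let $u$ run through an orthonormal eigenbasis of $N^\circ\in\mathcal Y$, and take $z=(S^\circ+8QI)^{-1}S^\circ u$. Then $\|z\|\le1$ and $S^\circ(u-z)=8Qz$, so the right side of (7) is at most $u^{\rm T}\psi(S^\circ)u$. Let $K$ map each such $u$ to its $x$; then $\|K\|\le2\sqrt n$. Summing (7) with the eigenvalues of $N^\circ$ as weights gives
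$$N^\circ\bullet\big((I-GK)^{\rm T}S^\circ(I-GK)+QK^{\rm T}K\big)\le N^\circ\bullet\psi(S^\circ).$$
Replacing $(N^\circ,S^\circ)$ by $(N,S)$ causes an error below $1/n$, since $\|I-GK\|\le3n$ and $\|S\|_F=O(n)$. By completing the square, the matrix in parentheses then dominates $S-SGH^{-1}G^{\rm T}S$.

*(iv)* Let $R$ project onto the row space of $PG$. Lemma 4.1 and (G2) give $G^{\rm T}S_*G\preceq O(\beta Q)I$. Hence $H\preceq\kappa R+(1+O(\beta))QI$ for some $\kappa\ge0$. Inverting,
$$I-wH^{-1}\preceq R+O(\beta)I .$$
By (G3) we have $\|PG\|^2\le2$, so
$$R\bullet\tilde S'\le4P\bullet S'+2\|(S')^{1/2}(I-P)GR\|_F^2 .$$
Given $PG$, the last squared norm is $1/k$ times a sum of $O(\beta k)$ independent Gaussian quadratic forms. Their matrix is positive semidefinite with trace at most $n$. By (G1) with $x=\beta k$, this term is $O(\beta n)$ on the net of matrices $S'$, and hence for all $S'$. Finally, $P\preceq2\Pi(S^\circ)\preceq2\Pi(S)+n^{-1}I$, and $\operatorname{tr}\tilde S'\le2n$ by (ii). □

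The next lemma allows us to keep the same $G$ in every round.

**Lemma 4.3.** *Let each $S_t$ depend only on $G,\Gamma_0,\dots,\Gamma_t$ and independent randomness. With probability at least $1-e^{-m}$, the conclusions of Lemma 4.2 hold, and whenever $S_0,\dots,S_{t-1}$ are admissible,*
$$\frac1T\sum_{s<t}S_s\succeq\frac{\log n}{T}\sum_{s<t}\Pi(S_s)-\frac{64}{\log n}I. \tag{8}$$
*If in addition $t<T$, then $\operatorname{tr}N_t\le n$.*

**Proof:**
By (G3) we may assume $\|\Gamma_t\|\le3\sqrt n$ for all $t$. Then $\operatorname{tr}N_t\le1+9n/r\le n$. Let $\mathcal R$ be the set of regular matrices that are $\succeq-4QI$.

Condition on all the $\Gamma_t$. As a function of $(S_0,\dots,S_{t-1})\in\mathcal R^t$, the matrix $N_t$ is Hölder continuous with exponent $1/2$ and constant $n^{O(1)}$. Indeed, $\phi$, the normalized exponential and eigenvalue truncation are Lipschitz, and the square root is Hölder. All possible $N_t$ are therefore within $n^{-10}$ of a set $\mathcal Y$ that is independent of $G$ and satisfies
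$$\log|\mathcal Y|=O(mT\log n)=O(\beta^{-3}k/\log n).$$
Apply Lemma 4.2 to this set.

Let $S_0,\dots,S_t$ be admissible. They lie in $\mathcal R$. Taking the trace of the Schur complement in (6) and using Lemma 4.2(iii) gives $N_t\bullet\psi(S_t)\ge-2/n$. On $[-4Q,\infty)$ we have $-1/7\le\phi\le1$ and
$$\frac{\psi}{32Q}=\frac{\phi}{1+3\phi}\le\phi-\tfrac34\phi^2 .$$
With $\Phi=\phi(S_t)$ and $B=\Phi-\frac34\Phi^2$, it follows that
$$N_t\bullet B\ge-O(1/T). \tag{9}$$

To compare $N_t$ with $Y_t$, condition instead on everything preceding $\Gamma_t$. Define $\Phi$ and $B$ as above for a fixed matrix in $\mathcal R$, and put $B'=(Y_t^\circ)^{1/2}B(Y_t^\circ)^{1/2}$. Then $\|B'\|\le1/r$ and $\|B'\|_F^2\le(2/r)\,Y_t\bullet\Phi^2$. By (5) and (G1) with $x=m\log^2n$,
$$(N_t-Y_t)\bullet B\le O\Big(\frac{\sqrt{x\,Y_t\bullet\Phi^2}}{r}+\frac{x}{r^2}\Big)\le\tfrac18Y_t\bullet\Phi^2+O(1/T).$$
A net of size $n^{O(m)}$ makes this uniform over $\mathcal R$, so it applies to $S_t$. All exceptional probabilities so far sum to less than $e^{-m}$.

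Together with (9), we get $Y_t\bullet(\Phi-\frac58\Phi^2)\ge-O(1/T)$. Since $e^{-\Phi}\preceq I-\Phi+\frac58\Phi^2$, the Golden–Thompson inequality gives
$$\operatorname{tr}E_{t+1}\le\operatorname{tr}(E_te^{-\Phi})\le(1+O(1/T))\operatorname{tr}E_t .$$
Thus $\operatorname{tr}E_t=O(n)$, and $\sum_{s<t}\phi(S_s)\succeq-2(\log n)I$. For $s\ge-4Q$,
$$s-32Q\phi(s)=\frac{s^2}{s+32Q}\ge\frac{\beta^2Q}{33}\Pi(s)\ge(\log n)\Pi(s).$$
Summing over the rounds and dividing by $T$ proves (8). □

We now estimate the progress of one round.

**Lemma 4.4.** *Assume the event of Lemma 4.3. Suppose that $\ell(I)\ge1+\sigma$, that $\operatorname{tr}S'\le n$ on $\mathcal B$, and that $S_0,\dots,S_{t-1}$ are admissible. Then $\mathcal M_t$ is injective, and $\mathcal M_t(I)$ is positive definite with condition number $n^{O(1)}$.*

*If $\mathcal M_t(S)$ is a $\beta^4$-center of the compressed problem, then $\ell(S)>0$, the matrix $S_t=S/\ell(S)$ is admissible, and for all $S'\in\mathcal B$,*
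$$W_t\bullet S'\le T\log\frac{\det M_{t+1}}{\det M_t}+\frac8\delta\Pi(S_t)\bullet S'+O(\delta n). \tag{10}$$

**Proof:**
We omit the index $t$ from $W_t$ and $\mathcal M_t$. By (8), $M_t\succeq I/2$, so $0\prec W\preceq2I$. Injectivity follows from Lemma 4.2(i). By Lemma 4.2(ii), $\mathcal M(S')\succeq0$ for $S'\in\mathcal B$, and
$$n^{-4}\ell(I)I\preceq\mathcal M(I)\preceq n^{O(1)}\ell(I)I .$$
The scalar blocks force $\ell(S)>0$, so we assume $\ell(S)=1$. They also give $|W\bullet S|\le3n$, $|\operatorname{tr}\tilde S|\le3n$ and $\operatorname{tr}S\le n$. The first block gives (6).

Consider any $J\in\mathcal L$ with $\ell(J)=1$ and $\mathcal M(J)\succeq0$. Lemma 4.2(i) gives $\|J\|_F\le c_1\operatorname{tr}(\tilde J+QI)=O(\beta^{-3}n)$. The part of $\mathcal M(J)$ belonging to $U_t$ and the last four scalars therefore have total trace $O(\beta^{-3}\sqrt n)$. Hence
$$\operatorname{tr}\mathcal M(J)=\operatorname{tr}\tilde J+Qk+\delta(3n-W\bullet J)+O(\beta n). \tag{11}$$
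Put $H=\tilde S+QI$ and $w=\operatorname{tr}\mathcal M(S)/((1+\beta^4)(k+2r+5))$. Since $2r+5\le\beta^4k$ and $\beta^4Qk=\beta n$,
$$wk=\operatorname{tr}H+\delta(3n-W\bullet S)+O(\beta n),\qquad w=(1+O(\beta^3))Q. \tag{12}$$

The definition of a center gives $w\,\mathcal M(S)^{-1}\bullet\mathcal M(S')\le\operatorname{tr}\mathcal M(S')$. Since $\mathcal M(S)^{-1}\succeq H^{-1}\oplus0$, relation (11) yields
$$wH^{-1}\bullet(\tilde S'+QI)\le\operatorname{tr}\tilde S'+Qk+\delta(3n-W\bullet S')+O(\beta n).$$
Let $d=\operatorname{tr}(H/w+wH^{-1}-2I)\ge0$. By (12),
$$Qk-wQ\operatorname{tr}H^{-1}=\frac Qw(\operatorname{tr}H-wk)-Qd=-\delta(3n-W\bullet S)-Qd+O(\beta n).$$
Combining the last two relations,
$$\delta\,W\bullet S'\le(I-wH^{-1})\bullet\tilde S'+\delta\,W\bullet S-Qd+O(\beta n). \tag{13}$$
The choice $S'=I/\ell(I)$ shows that $Qd\le3n$.

If $x>0$ and $v=x+1/x-2$, then $|x-1|\le v+\sqrt v$. Apply this to the eigenvalues of $H/w$. With Lemma 4.2(i) and $j=n/Q$, we find
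$$\|S\|_{(j)}\le c_1\|H-wI\|_{(j)}\le c_1w\big(d+\sqrt{jd}\big)\le6c_1\sqrt{nQd}\le11c_1n. \tag{14}$$
Thus $S$ is regular, and so admissible.

Let $\nu_i$ be the eigenvalues of $W^{1/2}SW^{1/2}/T$. They are at least $-8Q/T\ge-1/2$. In decreasing order, their moduli are at most $2/T$ times the singular values of $S$. For $\nu\ge-1/2$ we have $\nu-\log(1+\nu)\le\min\{|\nu|,\nu^2\}$. Lemma 4.1 and (14) now give
$$W\bullet S-T\log\frac{\det M_{t+1}}{\det M_t}\le2\|S\|_{(j)}+O(nQ/T)\le\frac{Qd}{\delta}+O(\delta n).$$
Insert this in (13), apply Lemma 4.2(iv), and divide by $\delta$. Since $\beta=\delta^2$, we obtain (10). □

## 5. Three algorithms

We describe a centering algorithm, the path following algorithm, and a procedure for the primal solution. They call one another recursively, always with fresh randomness.

### 5.1. The centering algorithm

**Algorithm 1.**
*Data:* a centering problem of order $n$, an accuracy $\sigma$, a matrix $Z\in\mathcal L\cap\mathcal S_{++}$ and a bound $\bar\tau\ge\tau(Z)$.

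**Step 0** If $n\le m^{1+\zeta}$, use Lemma 2.2 and stop.

**Step 1** If $\bar\tau\le(1+\sigma)n$, return $Z$. Otherwise transform implicitly so that $Z=I$, rescale so that $\ell(I)=\bar\tau/n$, and draw $G$.

**Step 2** For $t=0,\dots,T-1$, form $U_t$ and compute a $\beta^4$-center of the compressed problem by Algorithm 1. Start from $\mathcal M_t(I)$, with the bound $\operatorname{tr}\mathcal M_t(I)/\lambda_{\min}(\mathcal M_t(I))$. Define $S_t$ as in Lemma 4.4.

**Step 3** With $\ell_t=\ell(M_t)/\ell(I)$, $\alpha=T^{-1}\sum_{t<T}\ell_t^{-1}$ and $\theta=\delta/25$, put
$$\hat Z=\frac1{\alpha T}\sum_{t<T}\ell_t^{-2}M_t,\qquad Z^+=(1-\theta)\Big(I+\frac{M_T}{\log n}\Big)+\theta\hat Z .$$
Replace $Z$ by $Z^+$ and $\bar\tau$ by $(1-\delta\sigma/1000)\bar\tau$, and return to Step 1.

**Theorem 5.1.** *If the event of Lemma 4.3 occurs and the recursive calls succeed, then Steps 1–3 preserve $Z\succ0$ and $\tau(Z)\le\bar\tau$.*

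**Proof:**
After Step 1 we have $\lambda:=\ell(I)\ge1+\sigma$ and $\operatorname{tr}S'\le n$ on $\mathcal B$. By induction, Lemma 4.4 applies in every round. Let $\bar W$ and $\bar\Pi$ be the averages of $W_t$ and $\Pi(S_t)$. Since $\operatorname{tr}M_T\le2n$, averaging (10) gives
$$\bar W\bullet S'\le n\log2+\frac8\delta\bar\Pi\bullet S'+O(\delta n).$$
As $\ell_t=1+t/(\lambda T)$, we have
$$1\ge\alpha\ge\lambda\log(1+1/\lambda)\ge\log2+\sigma/10 .$$
The matrix $\hat Z$ is a convex combination of the $M_t/\ell_t$. Hence $\ell(\hat Z)=\ell(I)$, and convexity of the matrix inverse gives $\hat Z^{-1}\preceq\bar W/\alpha$. For sufficiently small $c$, therefore,
$$\hat Z^{-1}\bullet S'\le(1-\sigma/20)n+\frac{12}\delta\bar\Pi\bullet S'.$$

By (8), $M_T/\log n\succeq\bar\Pi$. Since $0\preceq\bar\Pi\preceq I$, a second use of convexity gives
$$(Z^+)^{-1}\preceq(1-\theta)(I-\bar\Pi/2)+\theta\hat Z^{-1}.$$
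Now $12\theta/\delta\le(1-\theta)/2$, so $(Z^+)^{-1}\bullet S'\le(1-\delta\sigma/500)n$ on $\mathcal B$. Also $\ell(Z^+)\le(1+2/\log n)\bar\tau/n$. Multiplying these two bounds proves the theorem. □

### 5.2. The path following algorithm

**Algorithm 2.**
*Data:* a problem $(D)$ of order $n$, a centered pair $(y,\gamma)$ and $\epsilon>0$.

**Step 1** If $50(b^{\rm T}y-\gamma)<\epsilon$, compute a certificate for $\mathcal L_\gamma$ by Algorithm 3. Return $y$ and the matrix $X$ of Lemma 2.1.

**Step 2** Replace $\gamma$ by $(\gamma+b^{\rm T}y)/2$.

**Step 3** Apply Algorithm 1 to $Z_\gamma(1,y)$ with $\sigma=1$ and $\bar\tau=4(2n+1)$. Normalize the result to $y_0=1$, read off the new $y$, and return to Step 1.

By Lemma 2.1, each main iteration multiplies $p^*-\gamma$ by at most $9/10$. The returned solutions are feasible, and their duality gap is below $\epsilon$.

### 5.3. The primal solution

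**Algorithm 3.**
*Data:* a centering problem of order $n$ and a 1-center $Z$.

**Step 0** If $n\le m^{1+\zeta}$, use Lemma 2.2 and stop.

**Step 1** Transform implicitly so that $Z=I$, rescale so that $\ell(I)=2$, and draw $G$. Put $f(S)=n\ell(S)-\frac12\operatorname{tr}S$. Perform Steps 2 and 3 for $t=0,\dots,T-1$.

**Step 2** Form $U_t$, and put
$$\mathcal K(S)=[G,U_t]^{\rm T}S[G,U_t]+n^{-3}(\operatorname{tr}S)(0_k\oplus I_{2r}).$$
Apply Algorithm 2 to
$$\max\{-f(S)\mid S\in\mathcal L,\ \mathcal K(S)\succeq0,\ \mathcal K(I)^{-1}\bullet\mathcal K(S)=1\}. \tag{15}$$
Use the starting point $I/(k+2r)$, the level $-n^{c_2}$ and the accuracy $n^{-c_2}$, where $c_2$ is a large absolute constant. The output is a feasible $\hat S$ and a primal matrix $\Xi\succeq0$. Put $\rho=f(\hat S)-\Xi\bullet\mathcal K(\hat S)$.

**Step 3** If $\rho\ge0$, return
$$X=\tfrac1n\Big(\tfrac12I+\mathcal K^*\big(\Xi+\rho\,\mathcal K(I)^{-1}\big)\Big),$$
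where $\mathcal K^*$ is the adjoint of $\mathcal K$ as a map on $\mathcal S$. Otherwise put $S_t=n\hat S/\operatorname{tr}\hat S$.

**Theorem 5.2.** *On the event of Lemma 4.3, the calls in Step 2 have centered starting pairs. If these calls succeed, each takes $O(\log n)$ main iterations, and Algorithm 3 returns a certificate.*

**Proof:**
Suppose that the earlier matrices $S_s$ are admissible. Since $I\preceq G^{\rm T}G\preceq nI$ and $\|U_t\|^2\le n$, the eigenvalues of $\mathcal K(I)$ lie between $n^{-O(1)}$ and $n^{O(1)}$. So does $\operatorname{tr}\mathcal K(S)$ on the feasible set of (15). On that set, Lemma 4.2 gives
$$\|S\|_F\le\|S\|_{(j)}\le c_1\operatorname{tr}\tilde S\le2c_1\operatorname{tr}S. \tag{16}$$
Thus $\|S\|_F\le n^{O(1)}$, and $|f(S)|\le n^{O(1)}$ by (3). Since $\operatorname{tr}\mathcal K(S)\le n^{O(1)}\|S\|_F$, we also have $\operatorname{tr}S\ge n^{-O(1)}$.

Eliminating the equation puts (15) in the form $(D)$, with $m$ variables, order $n'=k+2r$ and a bounded feasible set. For large $c_2$, the three blocks of $Z_\gamma$ contribute at most $n'$, $2n'$ and $1$ to $\tau$ at the starting point. The starting pair is therefore centered, and $O(\log n)$ iterations suffice.

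Primal feasibility means that $f(S)=\Xi\bullet\mathcal K(S)+\rho$ on the hyperplane in (15). By homogeneity, the matrix $X$ of Step 3 represents $\ell$. The map $\mathcal K^*$ preserves semidefiniteness. So if $\rho\ge0$, then $X\succeq I/(2n)$, and $X$ is a certificate.

If $\rho<0$, then $f(\hat S)<n^{-c_2}$, and hence $f(S_t)\le1$ for large $c_2$. By (16) and $\mathcal K(S_t)\succ0$, the matrix $S_t$ is admissible. Suppose this happened in all $T$ rounds. By (8),
$$J=\frac1T\sum_tS_t+\frac{64}{\log n}I\succeq0,$$
while $\operatorname{tr}J-n\ell(J)\ge n/2-1-64n/\log n>0$. This contradicts $\tau(I)\le2n$. □

### 5.4. The complexity

**Theorem 5.3.** *Fix $\zeta\in(0,1/5]$. Let $n$ be sufficiently large in terms of $\zeta$, and let $n^{1/4}\le m\le n$. Suppose that the $A_i$ are linearly independent and that a strictly feasible triple satisfying (2) is given. Put $\Lambda=\log(2+X^{(0)}\bullet Z^{(0)}/\epsilon)$.*

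*With probability at least $1-\Lambda e^{-m/2}$, Algorithm 2, started as in Lemma 2.1, returns feasible solutions of $(P)$ and $(D)$ with duality gap below $\epsilon$. It uses $O(\Lambda)$ main iterations and*
$$O\Big(\big(m^{11/12}n^{13/6}+m^{5/2}n\big)\,n^{2\zeta}\,\Lambda\Big)$$
*operations in the model of Section 1.*

**Proof:**
The number of main iterations follows from Lemma 2.1.

Consider a call of Algorithm 1 or 3 of order $\nu>m^{1+\zeta}$, with $q$ and $k$ defined by (4) for this order. All initial bounds $\bar\tau$ are polynomial, by Lemma 4.4. By Theorems 5.1 and 5.2, the call generates $\tilde O(q)$ calls of Algorithms 1 and 3, of orders between $\nu/q$ and $3\nu/q$. Every order is at least $m$, and $q\ge m^{\zeta/3}$. The recursion therefore has depth $O(1/\zeta)$.

In particular, all accuracies $\sigma$ are bounded below in terms of $\zeta$, so the assumptions of Section 3 hold for large $n$. Lemma 4.3 is invoked $n^{O(1)}\Lambda$ times, each time with conditional failure probability at most $e^{-m}$. This gives the probability bound.

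We next count the operations of such a call, excluding its recursive calls. We store a basis $B_0,\dots,B_m$ of the untransformed space and a matrix $L$ with $L^{\rm T}ZL=I$. The matrices $L^{\rm T}B_iL$ are never formed.

For each $G$ we compute all $(LG)^{\rm T}B_i(LG)$. This takes $O(1)$ products of shape $(m\nu,\nu,\nu/q)$. Up to rounding, this shape is the componentwise product of
$$(m^2,m,m),\qquad(u,u,u),\qquad(q^2,q^2,q),\qquad\text{where }u=\nu/(mq^2)\ge1.$$
Tensor rank is submultiplicative, so by (1) the cost is
$$\tilde O(m^{25/8}u^{9/4}q^4)=\tilde O(m^{7/8}\nu^{9/4}q^{-1/2}).$$

In each round we compute $B_i(LU_t)$ and multiply it by $(L[G,U_t])^{\rm T}$. Since $r=\tilde O(\sqrt\nu)$, this costs $\tilde O(\nu^2)$ for each $i$, by (1). The scalar blocks are obtained from identities such as $W_t\bullet L^{\rm T}B_iL=LW_tL^{\rm T}\bullet B_i$. We form $S_t$ by combining the $B_i$ first and transforming afterwards. The remaining work consists of $O(1)$ products and spectral decompositions of order $\nu$. As $\nu^{9/4}=O(m\nu^2)$, a round costs $\tilde O(m\nu^2)$.

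The call itself thus costs
$$\tilde O\big(m^{7/8}\nu^{9/4}q^{-1/2}+qm\nu^2\big). \tag{17}$$
By (4), the second term is at most $m^{11/12}\nu^{13/6}$. If the first entry of (4) is the minimum, the first term has the same order. Otherwise $\nu=\tilde O(m^{5/4})$, and the first term is $\tilde O(m^{9/8}\nu^2)=\tilde O(m^{19/8}\nu)$. A call of order $\nu\le m^{1+\zeta}$ costs $\tilde O(m^{5/2+3\zeta/2}\nu)$ by Lemma 2.2.

Every call of order $\nu\le2n+1$ therefore costs, apart from its recursive calls,
$$\nu\cdot\tilde O\big(m^{11/12}n^{7/6}+m^{5/2+3\zeta/2}\big).$$
The orders of the calls that it generates sum to $\tilde O(\nu)$. Since the depth is bounded, the orders of all calls in one main iteration sum to $\tilde O(n)$. The same holds for the final certificate, and the theorem follows. □

## 6. Concluding remarks

A long step along the central path can be taken without transforming the whole constraint system. Relation (17) shows the trade-off: compressing by a factor $q$ makes the transformation cheaper and requires about $q$ passes over the data. Better bounds for rectangular matrix multiplication can be inserted there directly.

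The result has limitations. It gives no improvement over [16, 17] when $m\le n^{2/7}$ or $m\ge n^{5/6}$. The latter threshold comes from the cost of Lemma 2.2, and a faster centering routine for $m$ close to $n$ would raise it. Unlike the algorithms of [18], ours is randomized and is not symmetric under duality. Its constants are large, and we have not analyzed its bit complexity.
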